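\documentclass{amsart}
\usepackage{amssymb}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Md}{\mathbb{M}_d}
\newcommand{\GL}{\mathfrak{M}_d}
\newcommand{\Pd}{\mathbb{P}_d}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\op}{\mathrm{op}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Entropic regularization without spectral symmetry]{Entropic regularization of regression and matrix sensing in the Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{37N40, 15A18, 60B20, 68T07}
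\keywords{Deep linear network, Boltzmann entropy, Matrix sensing, Morse index}

\begin{abstract}
Chen, Kotwal and Menon determined the equilibria of the free energy $F_\beta=E-\beta^{-1}S_N$ of the deep linear network for convex energies $E$ that depend only on singular values. We extend their theorem to energies that contain data. After an arbitrary linear term is added, the equilibria correspond, with their Morse indices, to the critical points of a linear function on the orthogonal group. For least squares regression with any nondegenerate input covariance, the minimizers form a single orbit. At depth $N\ge3$ this orbit attracts almost every initial condition whose determinant has an admissible sign.

For matrix sensing with $m$ measurements of a $d\times d$ matrix, and $N\ge 3$, we locate the onset of stable equilibria. If $m\le\binom d2$ there are none, and almost every solution tends to infinity. This bound is sharp, and it applies to matrix completion. For Gaussian measurements the same conclusion holds with high probability, for all data at once, up to $m=d^2-C_0d$. It fails for $m>d^2-d$.
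\end{abstract}

\maketitle

\section{Overview}

\subsection{Background}
A deep linear network (DLN) of depth $N\ge2$ and width $d\ge2$ represents a real $d\times d$ matrix as a product $X=W_N\cdots W_1$. We write $\Md$, $\GL$ and $\Pd$ for the sets of all, of invertible, and of symmetric positive definite $d\times d$ matrices. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and they are used to identify differentials with matrices.

Training from balanced initial weights moves $X$ by a gradient flow for a Riemannian metric $g^N$ on $\GL$ \cite{ACH,BRTW}. Menon and Yu \cite{MY} computed the logarithm of the volume of the set of balanced factorizations of $X$. Up to an additive constant, this Boltzmann entropy is
\begin{equation}\label{eq:S}
S_N(X)=\frac12\sum_{i<j}\log\frac{\sigma_i^2-\sigma_j^2}{\sigma_i^{2/N}-\sigma_j^{2/N}}
=\frac12\sum_{i<j}\log\sum_{l=0}^{N-1}\sigma_i^{2l/N}\sigma_j^{2(N-1-l)/N},
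\end{equation}
where $\sigma_1\ge\dots\ge\sigma_d$ are the singular values of $X$. See \cite{CNK} for complex and quaternionic networks. Chen, Kotwal and Menon \cite{CKM} proposed $S_N$ as a regularizer. For an energy $E$ and $\beta>0$ they studied the free energy $F_\beta=E-\beta^{-1}S_N$ and the flow
\begin{equation}\label{eq:flow}
\dot X=-\grad_{g^N}F_\beta(X)
=-\sum_{p=1}^N(XX^T)^{\frac{N-p}{N}}\,dF_\beta(X)\,(X^TX)^{\frac{p-1}{N}}
\end{equation}
on $\GL$. An \emph{equilibrium} is a critical point of $F_\beta$ in $\GL$. Its \emph{index} and \emph{nullity} count the negative and the zero eigenvalues of the Hessian. It is a \emph{strict saddle} if its index is positive.

The main theorem of \cite{CKM} (Theorem 1.2, with Corollary 1.5) concerns $E=g(\sum_if(\sigma_i))$, with $f$ convex and $g$ nondecreasing; the proof also takes $g$ convex. It states that the equilibria form one orbit $\sigma_\star O_d$ and are minimizers. These energies cannot encode a target matrix, and the role of $S_N$ for energies without symmetry, in particular for matrix completion, is left open in \cite[\S8.2]{CKM}. We know of no later classification of equilibria for such energies. In this paper we treat regression and matrix sensing.

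\subsection{Equilibria for tilted energies}

\begin{definition}
Let $Y\in\Md$. A \emph{tilted spectral energy} and a \emph{tilted Gram energy} are, respectively, functions of the form
\begin{equation}\label{eq:energies}
E(X)=\Phi(\sigma(X))-\langle Y,X\rangle,\qquad E(X)=h(X^TX)-\langle Y,X\rangle,
\end{equation}
where $\Phi:(0,\infty)^d\to\R$ is symmetric, convex and $C^2$, and $h:\Pd\to\R$ is convex and $C^2$. An energy is \emph{confining} if it extends to a locally Lipschitz function on $\Md$ with $E(X)/\log\|X\|\to\infty$ as $\|X\|\to\infty$.
\end{definition}

The first class contains the energies of \cite{CKM}, and also $\frac12\|X-Y\|^2$ plus any Schatten penalty $\sum_i\sigma_i^p$ with $p\geq 1$. The second contains the least squares loss of every data set $(x_a,z_a)$ in $\R^d\times\R^d$:
\begin{equation}\label{eq:regression}
\frac12\sum_a\|Xx_a-z_a\|^2=\frac12\tr(CX^TX)-\langle Y,X\rangle+\text{const},
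\end{equation}
with $C=\sum_ax_ax_a^T$ and $Y=\sum_az_ax_a^T$. This loss is confining if $C$ is invertible. If $C$ is singular there are no equilibria, because $dE$ is then singular, whereas $dS_N$ is always invertible (see \eqref{eq:grad} and Lemma~\ref{lem:scalar}).

Write $X=QP$ with $Q\in O_d$ and $P\in\Pd$ for the polar decomposition. Let
\[
\mathcal C_Y=\{Q\in O_d:\ Q^TY\text{ is symmetric}\},
\]
the critical set of the function $Q\mapsto-\langle Y,Q\rangle$ on $O_d$.

\begin{theorem}\label{thm:spectral}
Let $E$ be a tilted spectral energy and let $(N,d)\ne(2,2)$.
\begin{enumerate}
\item[(a)] If $QP$ is an equilibrium, then $Q\in\mathcal C_Y$, and $QP$ is the unique minimizer of $F_\beta$ on the cone $Q\Pd$. Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $Q^TY$. The index and the nullity of $QP$ are the numbers of pairs $i<j$ with $\mu_i+\mu_j<0$ and with $\mu_i+\mu_j=0$.
\item[(b)] Let $N\ge3$ and let $E$ be confining. Then $QP\mapsto Q$ is a bijection from the equilibria onto $\mathcal C_Y$. Every equilibrium is a strict saddle or minimizes $F_\beta$ on its component of $\GL$.
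\item[(c)] If, in addition, $Y$ is invertible with distinct singular values, there are exactly $2^d$ equilibria. They are nondegenerate, and
\[
\sum_{X}t^{\operatorname{index}(X)}=\prod_{j=0}^{d-1}(1+t^j).
\]
\end{enumerate}
\end{theorem}

The classification in \cite{CKM} is the case $Y=0$ of part (a). In that case $F_\beta(QP)=F_\beta(P)$, so every equilibrium is a global minimizer, and uniqueness together with invariance under conjugation gives $P=\sigma_\star I$. The critical points of linear functions on $O_d$ are classical; see \cite{Frankel}. Theorem~\ref{thm:spectral} says that the free energy has the same critical point structure at every temperature.

For Gram energies the singular vectors of an equilibrium need not be those of $Y$. The minimizers can still be characterized.

\begin{theorem}\label{thm:gram}
Let $E$ be a tilted Gram energy, let $N\ge2$, and let $X$ be an equilibrium. Then $XY^T$ is symmetric.
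\begin{enumerate}
\item[(a)] $X$ is a global minimizer of $F_\beta$ if and only if $XY^T\succeq0$. In that case the set of global minimizers is
\begin{equation}\label{eq:orbit}
\mathcal O_\star=\{OX:\ O\in O_d,\ OY=Y\}\cong O_{d-\rank Y},
\end{equation}
and the kernel of the Hessian at $X$ is $T_X\mathcal O_\star$.
\item[(b)] If $\det X\det Y\ge0$ and $X$ is not a global minimizer, then $X$ is a strict saddle.
\end{enumerate}
\end{theorem}

Thus there is at most one minimizer when $Y$ is invertible, and every local minimizer is global when $Y$ is singular.

\subsection{Convergence of the gradient flow}
The vector field \eqref{eq:flow} is singular on the boundary of $\GL$, and the unregularized flow is observed to approach this boundary \cite{CMV}. From depth three on, the entropy prevents this. No symmetry or convexity is needed.

\begin{theorem}\label{thm:flow}
Let $N\ge3$ and let $E$ be real-analytic on $\Md$. Let $X(t)$, $0\le t<t_{\max}$, be a maximal solution of \eqref{eq:flow}. Then either $\|X(t)\|\to\infty$ as $t\uparrow t_{\max}$, or $t_{\max}=\infty$ and $X(t)$ converges to an equilibrium. In particular, no solution has a rank-deficient limit. The initial conditions whose solutions converge to strict saddles form a Lebesgue null set.
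\end{theorem}

\begin{corollary}\label{cor:conv}
Let $N\ge3$ and let $E$ be confining and real-analytic on $\Md$.
\begin{enumerate}
\item[(a)] For a tilted spectral energy, almost every solution converges to a minimizer of $F_\beta$ on the component of $X(0)$.
\item[(b)] For a tilted Gram energy, such as \eqref{eq:regression} with $C$ invertible, almost every solution with $\det X(0)\det Y\ge0$ converges exponentially fast to a global minimizer.
\end{enumerate}
\end{corollary}

The sign condition is necessary, since $\det X(t)$ cannot change sign.

\subsection{Matrix sensing and matrix completion}
Let $N\ge3$, let $\cL:\Md\to\R^m$ be linear and onto, and let
\begin{equation}\label{eq:sensing}
E(X)=\tfrac12\|\cL X-y\|^2,\qquad y\in\R^m.
\end{equation}
In matrix completion, $\cL X$ lists $m$ entries of $X$. When $m<d^2$ the energy is not confining. The question is then whether the flow can still select a matrix as a local minimizer of $F_\beta$.

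\begin{definition}
The map $\cL$ is \emph{unstable} if, for every $y$ and every $\beta$, all equilibria are strict saddles and almost every solution of \eqref{eq:flow} satisfies $\|X(t)\|\to\infty$ as $t\to\infty$. It is \emph{stabilizable} if for every $\beta$ there is a nonempty open set of data $y$ for which $F_\beta$ has a nondegenerate local minimizer.
\end{definition}

\begin{theorem}\label{thm:sensing}
For the energy \eqref{eq:sensing}, every equilibrium has index at least $\binom d2+1-m$. If $m\le\binom d2$, every $\cL$ is unstable. If $\binom d2<m\le d^2$, some $\cL$ is stabilizable.
\end{theorem}

In particular, for every matrix completion problem with at most $\binom d2$ observed entries, almost every solution diverges, however low the temperature. For random measurements the instability persists until all but $O(d)$ degrees of freedom have been measured.

\begin{theorem}\label{thm:gauss}
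There is an absolute constant $C_0$ with the following property. Let the matrix of $\cL$ have independent standard Gaussian entries.
\begin{enumerate}
\item[(a)] If $m\le d^2-C_0d$, then with probability at least $1-e^{-d^2}$ the map $\cL$ is unstable for every $N\ge3$.
\item[(b)] If $d^2-d<m\le d^2$, then almost surely $\cL$ is stabilizable for every $N\ge3$.
\end{enumerate}
\end{theorem}

In part (a) the data and the temperature may be chosen after $\cL$ is drawn.

\subsection{Organization of the paper}
Section~\ref{sec:hess} describes the Hessian of $S_N$ as a function of the matrix $X$. Theorems~\ref{thm:spectral} and~\ref{thm:gram} are proved in Section~\ref{sec:tilted}. In Section~\ref{sec:flow} we continue the flow analytically through the matrices of corank one and deduce Theorem~\ref{thm:flow}. Sections~\ref{sec:sensing} and~\ref{sec:gauss} treat matrix sensing. Section~\ref{sec:disc} lists what remains open.

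\section{The Hessian of the Entropy on Matrices}\label{sec:hess}

\subsection{Overview}
The entropy is concave in the singular values, but not in $X$. We show that its Hessian is positive in $\binom d2$ directions, and that each positive coefficient dominates the corresponding off-diagonal negative one.

\subsection{Background}
Let $\psi$ be a symmetric $C^2$ function on $(0,\infty)^d$, with partial derivatives $\psi_i$ and $\psi_{ij}$. Then $\Psi=\psi\circ\sigma$ is $C^2$ on $\GL$, and its derivatives are given by classical formulas from isotropic elasticity \cite{Ball}. If $X=U\Sigma V^T$ is a singular value decomposition and $\hat Z=U^TZV$, then
\begin{equation}\label{eq:grad}
d\Psi(X)=U\diag(\psi_1,\dots,\psi_d)V^T,
\end{equation}
\begin{equation}\label{eq:hess}
\begin{split}
d^2\Psi(X)[Z,Z]={}&\sum_{i,j}\psi_{ij}\hat Z_{ii}\hat Z_{jj}
+\frac12\sum_{i<j}\frac{\psi_i-\psi_j}{\sigma_i-\sigma_j}(\hat Z_{ij}+\hat Z_{ji})^2\\
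&+\frac12\sum_{i<j}\frac{\psi_i+\psi_j}{\sigma_i+\sigma_j}(\hat Z_{ij}-\hat Z_{ji})^2 .
\end{split}
\end{equation}
The quotient $(\psi_i-\psi_j)/(\sigma_i-\sigma_j)$ is half the average of $\nabla^2\psi[e_i-e_j,e_i-e_j]$ over the segment joining $\sigma$ to the point with $\sigma_i$ and $\sigma_j$ exchanged. This also defines it when $\sigma_i=\sigma_j$. Hence, if $\nabla^2\psi\succ0$ everywhere, then \eqref{eq:hess} is positive definite on symmetric $\hat Z$. In particular the restriction of $\Psi$ to $\Pd$ then has positive definite Hessian.

\subsection{Signs of the derivatives}
Write $H_X(Z)=d^2S_N(X)[Z,Z]$ and
\[
r_i=\frac{\partial S_N}{\partial\sigma_i},\qquad
a_{ij}=\frac{r_i-r_j}{\sigma_i-\sigma_j},\qquad
b_{ij}=\frac{r_i+r_j}{\sigma_i+\sigma_j},\qquad
\kappa=\binom d2\Big(1-\frac1N\Big).
\]
By \eqref{eq:S},
\begin{equation}\label{eq:homog}
S_N(cX)=S_N(X)+\kappa\log c,\qquad c>0.
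\end{equation}

\begin{lemma}\label{lem:scalar}
The following hold on $(0,\infty)^d$.
\begin{enumerate}
\item[(a)] $r_i>0$ and $\sum_i\sigma_ir_i=\kappa$.
\item[(b)] $(\sigma_ir_i-\sigma_jr_j)(\sigma_i-\sigma_j)\ge0$.
\item[(c)] $\nabla^2_\sigma S_N\preceq0$, and $\nabla^2_\sigma S_N\prec0$ unless $(N,d)=(2,2)$.
\item[(d)] If $\sigma_d\to0$ while $\sigma_1,\dots,\sigma_{d-1}$ tend to positive limits, then
\[
r_d=\frac1N\,\sigma_d^{2/N-1}\Big(\sum_{i<d}\sigma_i^{-2/N}+o(1)\Big).
\]
\end{enumerate}
\end{lemma}

Part (c) is \cite[Theorem 1.9]{CKM}. We give a different proof. The one in \cite{CKM} asserts that a certain $2\times2$ determinant increases with $\sigma_i/\sigma_j$, but that determinant is positive at $1$ and tends to $0$ at infinity.

\begin{lemma}\label{lem:matrix}
Let $X\in\GL$.
\begin{enumerate}
\item[(a)] $H_X$ is positive definite on antisymmetric $\hat Z$. Unless $(N,d)=(2,2)$, it is negative definite on symmetric $\hat Z$.
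\item[(b)] If $\hat Z$ has zero diagonal, then $H_X(Z)\ge-2\sum_{i<j}b_{ij}\hat Z_{ij}\hat Z_{ji}$.
\item[(c)] The function $M\mapsto S_N(M^{1/2})$ has negative definite Hessian on $\Pd$.
\end{enumerate}
\end{lemma}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Parts (a) and (d) follow by differentiating \eqref{eq:homog} and the last expression in \eqref{eq:S}. In the variables $\log\sigma_i$, that expression is a sum of logarithms of sums of exponentials of linear functions. So it is convex and symmetric in these variables, which gives (b).

For (c), put $\nu=2/N\le1$ and $f_\tau(s,t)=(\nu-1)\log(\tau s+(1-\tau)t)$. Then
\[
\log\frac{s^2-t^2}{s^\nu-t^\nu}=\log(s+t)-\log\nu-\log\int_0^1e^{f_\tau(s,t)}\,d\tau .
\]
The Hessian of $\log\int e^{f_\tau}d\tau$ is the mean of $\nabla^2f_\tau$ plus the covariance of $\nabla f_\tau$, both taken for the probability density proportional to $e^{f_\tau}$. If $N\ge3$, then $\nabla^2f_\tau$ is a positive multiple of the projection onto $(\tau,1-\tau)$, so its mean is positive definite. Each summand of \eqref{eq:S} therefore has negative definite Hessian in its two variables, and (c) follows. If $N=2$, the Hessian is the form $-\frac12\sum_{i<j}(\xi_i+\xi_j)^2/(\sigma_i+\sigma_j)^2$, which is definite for $d\ge3$.
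\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
Part (a) follows from \eqref{eq:hess}, the inequality $b_{ij}>0$ and Lemma~\ref{lem:scalar}(c). By Lemma~\ref{lem:scalar}(b), and by continuity where $\sigma_i=\sigma_j$,
\[
a_{ij}+b_{ij}=\frac{2(\sigma_ir_i-\sigma_jr_j)}{\sigma_i^2-\sigma_j^2}\ge0.
\]
Replacing $a_{ij}$ by $-b_{ij}$ in \eqref{eq:hess} gives (b). In the variables $\sigma_i^2$ the Hessian of $S_N$ is $\frac14\Sigma^{-1}(\nabla^2_\sigma S_N)\Sigma^{-1}-\frac14\diag(r_i/\sigma_i^3)\prec0$. Part (c) now follows from the observation after \eqref{eq:hess}.
\end{proof}

\section{Equilibria of Tilted Energies}\label{sec:tilted}

\subsection{Overview}
For a tilted spectral energy, $F_\beta$ is strictly convex on each cone $Q\Pd$. For a tilted Gram energy we use convexity in $X^TX$ instead. This gives a matrix analogue of the optimality condition for the trust region subproblem \cite{MS}. Existence of equilibria comes from the following lemma.

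\begin{lemma}\label{lem:exist}
Let $N\ge3$ and let $E$ be confining. Then $F_\beta$ attains its infimum on each cone $Q\Pd$ and on each component of $\GL$.
\end{lemma}

\subsection{Equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
(a) Let $\psi=\Phi-\beta^{-1}S_N$ and $\Psi=\psi\circ\sigma$. By Lemma~\ref{lem:scalar}(c), $\nabla^2\psi\succ0$. Hence
\begin{equation}\label{eq:cone}
P\mapsto F_\beta(QP)=\Psi(P)-\langle Q^TY,P\rangle
\end{equation}
is strictly convex on $\Pd$. By \eqref{eq:grad}, $d\Psi(QP)=Q\,d\Psi(P)$ and $d\Psi(P)$ is symmetric. So $QP$ is an equilibrium if and only if $d\Psi(P)=Q^TY$. This holds if and only if $Q\in\mathcal C_Y$ and $P$ is the unique minimizer of \eqref{eq:cone}.

At an equilibrium the eigenvalues of $Q^TY$ are thus $\mu_i=\psi_i(\sigma)$. The Hessian of $F_\beta$ is \eqref{eq:hess}. Its first two sums are positive definite in the symmetric part of $\hat Z$. The third is a diagonal form in the antisymmetric part, with coefficients of the same signs as $\mu_i+\mu_j$. This gives the index and the nullity.

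(b) By Lemma~\ref{lem:exist}, the function \eqref{eq:cone} has a minimizer for every $Q\in\mathcal C_Y$. This gives the bijection. Now consider an equilibrium of index zero, and relabel so that $\mu_1\ge\dots\ge\mu_d$. Then $\mu_{d-1}\ge|\mu_d|$. The numbers $|\mu_i|$ are the singular values $y_1\ge\dots\ge y_d$ of $Y$, so
\[
\mu=(y_1,\dots,y_{d-1},\pm y_d),\qquad \prod_i\mu_i=\det Q\det Y.
\]
Hence $\mu$ is determined by $\det Q$. The minimum of \eqref{eq:cone} depends only on $\mu$, because $\Psi$ is invariant under orthogonal conjugation. All equilibria of index zero in one component therefore have the same free energy. By Lemma~\ref{lem:exist}, one of them is a minimizer on that component.

(c) We may assume $Y=\diag(y_1,\dots,y_d)$. For $Q\in\mathcal C_Y$ the matrix $Q^TY$ is a square root of $Y^2$. It commutes with $Y^2$ and is therefore diagonal. So $\mathcal C_Y$ consists of the $2^d$ diagonal sign matrices. For $i<j$, the number $Q_{ii}y_i+Q_{jj}y_j$ is nonzero with the sign of $Q_{ii}$. The nullity is thus zero and the index is $\sum_{i:\,Q_{ii}=-1}(d-i)$.
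\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
Let $\Theta(M)=h(M)-\beta^{-1}S_N(M^{1/2})$. It has positive definite Hessian by Lemma~\ref{lem:matrix}(c). Put $M=X^TX$ and $K=2\,d\Theta(M)$, a symmetric matrix. The equilibrium equation is $XK=Y$. Hence $XY^T=XKX^T$ is symmetric, and it is positive semidefinite exactly when $K$ is.

For $X'=X+Z\in\GL$ and $M'=X'^TX'$ we have
\[
\langle d\Theta(M),M'-M\rangle=\langle XK,Z\rangle+\tfrac12\tr(ZKZ^T).
\]
Since $XK=Y$, it follows that
\begin{equation}\label{eq:certificate}
F_\beta(X')-F_\beta(X)=\big[\Theta(M')-\Theta(M)-\langle d\Theta(M),M'-M\rangle\big]+\tfrac12\tr(ZKZ^T).
\end{equation}

(a) If $K\succeq0$, both terms are nonnegative, so $X$ is a global minimizer. The first term vanishes exactly when $X'=OX$ with $O\in O_d$. The second then vanishes exactly when $0=ZK=(O-I)Y$. This proves \eqref{eq:orbit}. By \eqref{eq:certificate}, the kernel of the Hessian is defined by $X^TZ+Z^TX=0$ and $ZK=0$. With $Z=AX$ these equations read $A^T=-A$ and $AY=0$, which describe $T_X\mathcal O_\star$.

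Conversely, for every $O\in O_d$,
\begin{equation}\label{eq:rotate}
F_\beta(OX)-F_\beta(X)=\tr\big((I-O)XY^T\big).
\end{equation}
If $XY^T$ has a negative eigenvalue with unit eigenvector $w$, then $O=I-2ww^T$ makes \eqref{eq:rotate} negative.

(b) By (a), the least eigenvalue $\mu$ of $XY^T$ is negative. Since $\det(XY^T)\ge0$, the next eigenvalue $\mu'$ is at most $0$. Let $O$ be the rotation by the angle $\theta$ in the plane of the two eigenvectors. Then \eqref{eq:rotate} equals $(1-\cos\theta)(\mu+\mu')$, whose second derivative at $\theta=0$ is negative.
\end{proof}

\begin{remark}
Convexity of $E$ in $X$ cannot replace \eqref{eq:energies}. Let $E=\frac12\|X\|^2+\sum_{i\ne j}X_{ij}^2$. By Theorem~\ref{thm:gram}(a) applied to the first term, the minimizers of $F_\beta$ are the $2^d$ diagonal points of an orbit $\sigma_\star O_d$, and they are nondegenerate. After a small multiple of $\tr X$ is subtracted, all of them persist as local minimizers and only one is global.
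\end{remark}

\subsection{Proof of Lemma~\ref{lem:exist}}
By \eqref{eq:S}, $F_\beta$ extends to a continuous map $\Md\to(-\infty,\infty]$ which is infinite exactly where $\rank X\le d-2$. It tends to infinity with $\|X\|$, because $S_N(X)\le\kappa\log\|X\|+O(1)$. So it has a minimizer on the closure of any cone or component. Write this minimizer as $QP$ with $P\succeq0$ and with $Q\Pd$ contained in the given set. Suppose $Pv=0$ for a unit vector $v$. Then $\rank P=d-1$, and Lemma~\ref{lem:scalar}(d) gives
\[
F_\beta\big(Q(P+tvv^T)\big)\le F_\beta(QP)+O(t)-ct^{2/N}\qquad(t\downarrow0)
\]
with $c>0$. Since $N\ge3$, this contradicts minimality. \qed

\section{Proof of Theorem~\ref{thm:flow}}\label{sec:flow}

\subsection{Overview}
We use two standard facts, which Bah, Rauhut, Terstiege and Westdickenberg \cite{BRTW} applied to the unregularized DLN. A trajectory of a real-analytic Riemannian gradient flow that has an accumulation point as $t\to\infty$ converges to that point, which is critical \cite{Loj,AMA}. The initial points whose trajectories under a smooth gradient flow converge to strict saddles form a null set, by the center-stable manifold theorem; see \cite{BRTW}. To apply the first fact at rank-deficient accumulation points, we remove the singularity there by a change of variables.

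\subsection{Continuation through corank one}
For a symmetric matrix $\Lambda$ let $\lambda_1\ge\dots\ge\lambda_d$ be its eigenvalues. Define
\[
\mathcal N=O_d\times\{\Lambda=\Lambda^T:\ \lambda_{d-1}+\lambda_d>0\},\qquad\pi(Q,\Lambda)=Q\Lambda^N.
\]
The map $\pi$ is an analytic diffeomorphism from the open subset $O_d\times\Pd$ onto $\GL$.

\begin{lemma}\label{lem:extend}
The pullbacks of $S_N$ and $g^N$ to $O_d\times\Pd$ extend to a real-analytic function and a real-analytic Riemannian metric on $\mathcal N$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
By Lemma~\ref{lem:extend}, the lift $z(t)\in O_d\times\Pd$ of $X(t)$ is a trajectory of an analytic gradient flow on $\mathcal N$. Suppose $\|X(t)\|\not\to\infty$. Then $z(t)$ has an accumulation point $z_\ast=(Q,\Lambda)$, with $\Lambda\succeq0$, as $t\uparrow t_{\max}$. The free energy is nonincreasing along the flow and blows up at matrices of rank at most $d-2$. Hence $\rank\Lambda\ge d-1$ and $z_\ast\in\mathcal N$.

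It follows that $z(t)\to z_\ast$. If $t_{\max}=\infty$ this is the first fact above. If $t_{\max}<\infty$, local existence near $z_\ast$ continues the trajectory in $\mathcal N$ beyond $t_{\max}$.

Suppose $\rank\Lambda=d-1$. Then $\sigma_d(t)\to0$, and $\sigma_d(t)$ is simple for $t$ near $t_{\max}$. Let $u_d,v_d$ be its singular vectors. Equation \eqref{eq:flow} gives
\[
\dot\sigma_d=u_d^T\dot Xv_d=-N\sigma_d^{2-2/N}\big(u_d^T\,dE\,v_d-\beta^{-1}r_d\big).
\]
Since $dE$ stays bounded, Lemma~\ref{lem:scalar}(d) yields
\[
\frac{d}{dt}\log\sigma_d=O\big(\sigma_d^{1-2/N}\big)+\beta^{-1}\sum_{i<d}\sigma_i^{-2/N}+o(1).
\]
For $N\ge3$ the right side has a positive limit, which contradicts $\sigma_d\to0$. So $X(t)$ converges in $\GL$. Therefore $t_{\max}=\infty$ and the limit is an equilibrium. The last assertion of the theorem is the second fact above.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conv}]
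The sublevel sets of $F_\beta$ are bounded. So almost every solution converges to an equilibrium of index zero in the component of $X(0)$, and Theorems~\ref{thm:spectral}(b) and~\ref{thm:gram}(b) identify the limit. In case (b) the Hessian is positive definite transversally to the compact manifold $\mathcal O_\star$ of minimizers. Hence $\|\grad_{g^N} F_\beta\|_{g^N}^2\ge c\,(F_\beta-\min F_\beta)$ near $\mathcal O_\star$, and the convergence is exponential.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:extend}}
By \eqref{eq:S},
\[
\exp(2S_N\circ\pi)=\prod_{i<j}\sum_{l=0}^{N-1}\lambda_i^{2l}\lambda_j^{2(N-1-l)}.
\]
This is a symmetric polynomial in the eigenvalues, and hence a polynomial in $\Lambda$. It is positive on $\mathcal N$, where at most one eigenvalue vanishes. This extends $S_N$.

For the metric we use the submersion theorem of Menon and Yu \cite{MY}, quoted as \cite[Theorem 2.2]{CKM}. Give the manifold of invertible tuples $(W_N,\dots,W_1)$ with $W_{p+1}^TW_{p+1}=W_pW_p^T$ the metric induced by the Frobenius norm. The theorem states that the product map from this manifold to $(\GL,g^N)$ is a Riemannian submersion.

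Successive polar decompositions write each such tuple uniquely as $W_p=Q_p\Lambda Q_{p-1}^T$, with $Q_0=I$, $Q_p\in O_d$ and $\Lambda\in\Pd$. Its product is $\pi(Q_N,\Lambda)$. A tangent vector is given by $\dot\Lambda=B$ and $\dot Q_p=Q_pA_p$, with $B$ symmetric, $A_p$ antisymmetric and $A_0=0$. Its squared length is
\begin{equation}\label{eq:upstairs}
\sum_{p=1}^N\|A_p\Lambda+B-\Lambda A_{p-1}\|^2.
\end{equation}
So the pullback of $g^N$, evaluated on $(A_N,B)$, is the minimum of \eqref{eq:upstairs} over $A_1,\dots,A_{N-1}$.

The form \eqref{eq:upstairs} has coefficients polynomial in $\Lambda$. We claim that it is positive definite whenever $\lambda_{d-1}+\lambda_d>0$. For such $\Lambda$, an antisymmetric $A$ with $A\Lambda$ symmetric must vanish, because $(\lambda_i+\lambda_j)A_{ij}=0$ in an eigenbasis. If \eqref{eq:upstairs} is zero, its first term gives $A_1\Lambda=-B$, so $A_1=0$ and $B=0$. The other terms then give $A_2=\dots=A_N=0$ in turn. This proves the claim. The partial minimum is a Schur complement of this form, so it is analytic and positive definite on $\mathcal N$. \qed

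\section{Proof of Theorem~\ref{thm:sensing}}\label{sec:sensing}

\subsection{Overview}
Let $\cK=\ker\cL$. For the energy \eqref{eq:sensing}, the Hessian of $F_\beta$ equals $-\beta^{-1}H_X$ on $\cK$. The next two lemmas reduce both instability and stabilizability to the sign of this form.

\begin{lemma}\label{lem:escape}
All solutions of \eqref{eq:flow} for the energy \eqref{eq:sensing} exist for all $t\ge0$. If every equilibrium is a strict saddle, almost every solution satisfies $\|X(t)\|\to\infty$.
\end{lemma}

\begin{lemma}\label{lem:realize}
Suppose that for some $X\in\GL$ we have $dS_N(X)\perp\cK$ and $H_X$ is negative definite on $\cK$. Then $\cL$ is stabilizable.
\end{lemma}

\subsection{Counting unstable directions}

\begin{proof}[Proof of Theorem~\ref{thm:sensing}]
Let $X=U\Sigma V^T$ be an equilibrium and let $\mathcal W=\{UAV^T:A^T=-A\}$. The nonzero matrix $dS_N(X)=\beta\,dE(X)$ is orthogonal to $\cK$. By \eqref{eq:grad} it is also orthogonal to $\mathcal W$. The two subspaces therefore lie in one hyperplane, and
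\[
\dim(\cK\cap\mathcal W)\ge(d^2-m)+\binom d2-(d^2-1)=\binom d2+1-m.
\]
By Lemma~\ref{lem:matrix}(a), the Hessian of $F_\beta$ is negative definite on $\cK\cap\mathcal W$. This proves the bound on the index. With Lemma~\ref{lem:escape} it proves instability for $m\le\binom d2$.

If $m>\binom d2$, we may choose $\cL$ so that $\cK$ consists of traceless symmetric matrices. Since $dS_N(I)$ is a multiple of $I$, Lemmas~\ref{lem:matrix}(a) and~\ref{lem:realize} apply with $X=I$.
\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
By \eqref{eq:flow}, \eqref{eq:grad} and Lemma~\ref{lem:scalar}(a),
\[
\frac d{dt}\sum_i\sigma_i^{2/N}=-2\langle X,dF_\beta\rangle
=-2\langle\cL X,\cL X-y\rangle+\frac{2\kappa}\beta\le\frac{\|y\|^2}2+\frac{2\kappa}\beta .
\]
So $X(t)$ is bounded on bounded time intervals. Both claims now follow from Theorem~\ref{thm:flow}.
\end{proof}

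\begin{proof}[Proof of Lemma~\ref{lem:realize}]
By \eqref{eq:homog}, the Hessian of $F_\beta$ at $cX$ is $\|\cL Z\|^2-\beta^{-1}c^{-2}H_X(Z)$, whatever $y$ is. On the unit sphere, $H_X<0$ in a neighborhood of $\cK$, and $\|\cL Z\|$ is bounded away from zero outside that neighborhood. So this Hessian is positive definite for large $c$. Write $dS_N(cX)=\cL^Tw$ and take $y=\cL(cX)-\beta^{-1}w$. Then $cX$ is a nondegenerate local minimizer. By the implicit function theorem it persists for nearby $y$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}\label{sec:gauss}

\subsection{Overview}
For part (a) we show that a random subspace of dimension $C_0d$ contains a positive direction of $H_X$ for every $X$. The difficulty is that the weights $b_{ij}$ may be spread over arbitrarily many scales. We set aside the $2d$ largest weights. If the others have large total size, they produce many positive directions by themselves. If not, we find a direction that is antisymmetric on the largest weights and is barely affected by the rest. For part (b) we construct stable equilibria close to a matrix of corank one.

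\subsection{Notation}
Let $C_0\ge6$ be an even integer and suppose $k=C_0d\le d^2$. Let $G:\R^k\to\Md$ have independent $\mathcal{N}(0,1/k)$ entries. For $U,V\in O_d$ put $Z(x)=U^T(Gx)V$. For a real array $b=(b_{ij})_{i<j}$ define the symmetric $k\times k$ matrix $T(b)=T(U,V,b)$ by
\[
x^TT(b)x=-2\sum_{i<j}b_{ij}Z_{ij}(x)Z_{ji}(x).
\]
We measure arrays in the norm $[b]=\max(\|b\|_\infty,k^{-1/2}\|b\|)$, where $\|b\|$ is the Euclidean norm. For $J\subset\{1,\dots,d\}^2$, identify $\R^J$ with the matrices supported on $J$, and let $G_J:\R^k\to\R^J$ send $x$ to the restriction of $Z(x)$ to $J$. We write $\|T\|_*$ for the sum of all singular values of $T$ and $\|T\|_{(d)}$ for the sum of the $d$ largest. A \emph{contraction} is a matrix with $\|\cdot\|_\op\le1$.

\subsection{Uniform estimates}

\begin{lemma}\label{lem:chaos}
Let $g$ be a standard Gaussian vector. Let $A$ be a square matrix depending multilinearly on at most seven variables, which lie in normed spaces of total dimension at most $p$, where $p\ge1$. Suppose $\|A\|\le\alpha$ and $\|A\|_\op\le\alpha'$ on the product of the unit balls. Then, with probability at least $1-e^{-2p}$,
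\[
|g^TAg-\tr A|\le C(\alpha\sqrt p+\alpha'p)
\]
on the whole product. Here $C$ is an absolute constant.
\end{lemma}

\begin{lemma}\label{lem:events}
There are absolute constants $C_1\ge1$ and $c_1>0$, and for each $\delta\in(0,\frac12]$ a constant $c_2=c_2(\delta)>0$, with the following property. If $C_0$ is large enough in terms of $\delta$, then with probability at least $1-e^{-d^2}$ the following hold for all $U,V\in O_d$.
\begin{enumerate}
\item[(i)] For every $b$, both $\|T(b)\|_{(d)}$ and $|\tr T(b)|$ are at most $C_1d\,[b]$.
\item[(ii)] If $|J|\le c_1k$, then $G_JG_J^T$ has fewer than $d$ eigenvalues below $\frac14$.
\item[(iii)] If $[b]\le1$ and $\|b\|^2\ge\delta k$, then $\|T(b)\|_*\ge c_2k$.
\end{enumerate}
\end{lemma}

\subsection{Instability}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(a)]
Fix $\delta$ with $C_1\delta^{1/4}<\frac14$ and $4\sqrt\delta\le c_1$. Then fix $C_0$ as in Lemma~\ref{lem:events}, with $c_2C_0>11C_1$ and $c_1C_0\ge10$.

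The kernel $\cK$ is a uniformly distributed subspace of dimension $d^2-m\ge k$. It has the law of the span of $d^2-m$ independent Gaussian matrices, so we may assume that it contains the range of $G$. Assume (i)--(iii). We prove that for all $U,V\in O_d$ and all arrays $b$ with positive entries,
\begin{equation}\label{eq:goal}
\text{there is }x\in\R^k\text{ such that }Z(x)\text{ has zero diagonal and }x^TT(b)x>0.
\end{equation}
By Lemma~\ref{lem:matrix}(b), $H_X$ then takes a positive value on $\cK$ for every $X$ and $N$. So all equilibria are strict saddles, and Lemma~\ref{lem:escape} finishes the proof.

Let $\mathcal P$ be a set of $2d$ pairs $i<j$ carrying the largest weights. Rescale $b$ so that its minimum on $\mathcal P$ is $1$. Let $b'$ vanish on $\mathcal P$ and equal $b$ elsewhere, so that $\|b'\|_\infty\le1$.

\emph{Case $\|b'\|^2\ge\delta k$.} The array $b'/[b']$ satisfies the hypotheses of (iii). This is clear if $[b']\le1$, and otherwise its squared Euclidean norm is $k$. Put $T=T(b'/[b'])$. The positive eigenvalues of $T$ have sum
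\[
\tfrac12(\|T\|_*+\tr T)\ge\tfrac12(c_2k-C_1d)>5C_1d\ge5\|T\|_{(d)}.
\]
So there are more than $5d$ of them. The span of their eigenvectors therefore contains some $x\ne0$ satisfying the $5d$ linear conditions
\[
Z_{ii}(x)=0\quad(1\le i\le d),\qquad Z_{ij}(x)=Z_{ji}(x)=0\quad((i,j)\in\mathcal P).
\]
For this $x$ we have $x^TT(b)x=x^TT(b')x>0$.

\emph{Case $\|b'\|^2<\delta k$.} Let $\mathcal P'\supset\mathcal P$ be the set of pairs with $b_{ij}\ge\delta^{1/4}$. Then $|\mathcal P'|\le2d+\sqrt\delta\,k$. Let $b''$ vanish on $\mathcal P'$ and equal $b$ elsewhere, so that $[b'']\le\delta^{1/4}$. Let $J$ consist of the diagonal, the pairs in $\mathcal P'$, and their transposes. Then $|J|\le5d+2\sqrt\delta\,k\le c_1k$.

By (ii), there is a subspace $\mathcal V\subset\R^J$ of codimension less than $d$ on which $G_J$ has a linear right inverse of norm at most $2$. The antisymmetric matrices supported on $\mathcal P$ and its transpose form a subspace of $\R^J$ of dimension $2d$. It meets $\mathcal V$ in dimension greater than $d$. Let $\mathcal X\subset\R^k$ be the image of the intersection under the right inverse.

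For $x\in\mathcal X$, the matrix $z=G_Jx$ vanishes on the diagonal and on $\mathcal P'\setminus\mathcal P$, and $\|z\|\ge\|x\|/2$. Hence
\[
x^TT(b)x=2\sum_{(i,j)\in\mathcal P}b_{ij}z_{ij}^2+x^TT(b'')x\ge\tfrac14\|x\|^2+x^TT(b'')x.
\]
By (i), $T(b'')$ has fewer than $d$ eigenvalues below $-C_1\delta^{1/4}$. Since $\dim\mathcal X>d$, some nonzero $x\in\mathcal X$ satisfies
\[
x^TT(b'')x\ge-C_1\delta^{1/4}\|x\|^2>-\tfrac14\|x\|^2.
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Stable equilibria near corank one}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(b)]
Let $n=d^2-m\le d-1$. If $n=0$, Lemma~\ref{lem:realize} applies to any $X$. Otherwise realize $\cK$ as the span of independent standard Gaussian matrices $Z_1,\dots,Z_n$.

Put $v=e_d$. Choose, as a measurable function of the vectors $Z_av$, a unit vector $u$ orthogonal to all of them. Conditionally on these vectors, the $Z_a^Tu$ are independent standard Gaussian vectors in $v^\perp$. Thus both families $(Z_av)_a\subset u^\perp$ and $(Z_a^Tu)_a\subset v^\perp$ are almost surely linearly independent. So there is a matrix $X_0$ that annihilates $v$, maps $v^\perp$ bijectively onto $u^\perp$, and satisfies $X_0Z^Tu=Zv$ for all $Z\in\cK$. Its pseudoinverse satisfies
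\begin{equation}\label{eq:align}
u^TZX_0^+Zv=\|Z^Tu\|^2>0,\qquad Z\in\cK\setminus\{0\}.
\end{equation}

Write $X_0=\sum_{i<d}\sigma_iu_iv_i^T$, put $u_d=u$ and $v_d=v$, and let $X_\varepsilon=X_0+\varepsilon uv^T$. As $\varepsilon\downarrow0$, Lemma~\ref{lem:scalar}(a),(d) shows that $r_1,\dots,r_{d-1}$ stay bounded and that $r_d\to\infty$, because $N\ge3$. Hence $dS_N(X_\varepsilon)/r_d\to uv^T$.

The map $(R,D)\mapsto(\langle RD,Z_a\rangle)_{a\le n}$ on $O_d\times\Md$ vanishes at $(I,uv^T)$. Its derivative in $R$ at that point sends an antisymmetric $A$ to $(\langle Au,Z_av\rangle)_a$. This derivative is onto, since $Au$ ranges over $u^\perp$. The implicit function theorem gives $R_\varepsilon\to I$ with
\[
dS_N(R_\varepsilon X_\varepsilon)=R_\varepsilon\,dS_N(X_\varepsilon)\perp\cK.
\]

Now apply \eqref{eq:hess} to $S_N$ at $R_\varepsilon X_\varepsilon$ and divide by $r_d$. Discard the first sum, and the terms of the second sum with $j<d$; all of these are nonpositive. The remaining coefficients satisfy
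\[
\frac{a_{id}}{r_d}\to-\frac1{\sigma_i},\qquad\frac{b_{id}}{r_d}\to\frac1{\sigma_i},\qquad\frac{b_{ij}}{r_d}\to0\quad(i<j<d).
\]
So $H_{R_\varepsilon X_\varepsilon}/r_d$ is bounded above by quadratic forms that converge to
\[
-2\sum_{i<d}\sigma_i^{-1}(u^TZv_i)(u_i^TZv)=-2\,u^TZX_0^+Zv.
\]
By \eqref{eq:align} the limit is negative definite on $\cK$. Lemma~\ref{lem:realize} therefore applies to $R_\varepsilon X_\varepsilon$ for small $\varepsilon$.
\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:chaos}]
The Hanson--Wright inequality \cite{RV} states that for a fixed matrix $A$ and $s>0$,
\[
|g^TAg-\tr A|\le C'(\|A\|\sqrt s+\|A\|_\op s)
\]
outside an event of probability at most $2e^{-s}$, with $C'$ absolute. By comparison of volumes, any subset of the unit ball of an $n$-dimensional normed space contains an $\varepsilon$-net of at most $(3/\varepsilon)^n$ points, for $\varepsilon\le1$. Take a $\frac1{14}$-net in each unit ball. Their product has at most $42^p$ points. Replacing one variable at a time shows that the supremum of the absolute value of a multilinear function over the balls is at most twice its maximum over the nets. Now take $s=7p$ and use $2\cdot42^pe^{-7p}\le e^{-2p}$.
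\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:events}]
We apply Lemma~\ref{lem:chaos} with $g$ the vector of entries of $\sqrt k\,G$. Matrix variables carry the operator norm, and $b$ carries the norm $[b]$.

(i) For contractions $U,V,U',V'\in\Md$ and $[b]\le1$, consider the bilinear form
\[
q(Z,Z')=-2\sum_{i<j}b_{ij}(U^TZV)_{ij}(U'^TZ'V')_{ji}
\]
on $\Md$. Its matrix satisfies $\|q\|_\op\le2$ and $\|q\|\le2\sqrt k$. Let $\widetilde T$ be the matrix of $(x,x')\mapsto q(Gx,Gx')$ minus its expectation. It is multilinear in the five variables. If $U=U'$ and $V=V'$ are orthogonal, the expectation vanishes and $T(U,V,b)$ is the symmetric part of $\widetilde T$.

The norm $\|\widetilde T\|_{(d)}$ is the supremum of $\tr(W^T\widetilde TW')$ over $k\times d$ contractions $W,W'$. This trace is the centered quadratic form in $g$ with matrix $k^{-1}WW'^T\otimes q$. Lemma~\ref{lem:chaos} applies with $\alpha=2\sqrt{d/k}$, $\alpha'=2/k$ and $p=7dk$. It gives $\|\widetilde T\|_{(d)}\le C_1d$. For $\tr\widetilde T$ the matrix is $k^{-1}I_k\otimes q$. Taking $\alpha=2$, $\alpha'=2/k$ and $p=5d^2$ gives $|\tr\widetilde T|\le C_1d$. This proves (i) outside an event of probability at most $2e^{-10d^2}$.

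We record a consequence for use in (iii). Let $\theta$ and $\theta'$ be triples $(U,V,b)$ with $U,V\in O_d$ and $[b]\le1$, whose components differ by at most $\varepsilon$. By multilinearity and the inequality $\|\cdot\|_*\le(k/d)\|\cdot\|_{(d)}$,
\begin{equation}\label{eq:lip}
\|T(\theta)-T(\theta')\|_*\le5C_1\varepsilon k.
\end{equation}

(ii) Fix $J$ with $|J|\le c_1k$. For contractions $U,V\in\Md$ and $W:\R^d\to\R^J$, define the contraction $D:\R^d\to\Md$ by $Dw=U(Ww)V^T$. Define $D'$ in the same way from $U',V',W'$. The form $\langle G^TD,G^TD'\rangle$ has matrix $k^{-1}I_k\otimes DD'^T$. Lemma~\ref{lem:chaos} applies with $\alpha=\sqrt{d/k}$, $\alpha'=1/k$ and $p=4d^2+2c_1kd$. It bounds the deviation from the mean by $Cd(\sqrt\gamma+\gamma)$, where $\gamma=4/C_0+2c_1$. This is at most $d/2$ if $c_1$ is a small absolute constant and $C_0$ is large.

When $U,V$ are orthogonal, $W$ is an isometry and $D'=D$, the form equals $\|G_J^TW\|^2$ and has mean $d$. So $\|G_J^TW\|^2\ge d/2$ for every isometry $W$. This excludes $d$ eigenvalues of $G_JG_J^T$ below $\frac14$. Summing over $J$, the probability of failure is at most $2^{d^2}e^{-8d^2}$.

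(iii) Choose $\eta\in(0,\frac12]$ with $C(\sqrt\eta+\eta)\le\delta/8$. For large $C_0$ there is a multiple $l$ of $4$ with $\eta k/2\le l\le\eta k$. We first prove the following claim.

\emph{Let $A$ be a fixed contraction with $\delta k\le\|A\|^2\le2k$, and let $\Gamma$ have $l$ columns and independent $\mathcal N(0,1/k)$ entries. With probability at least $1-e^{-2l^2}$, we have $\|A\Gamma x\|^2\ge\frac\delta2\|x\|^2$ on a subspace of $\R^l$ of codimension less than $l/4$.}

For $l\times\frac l4$ contractions $W,W'$, the form $\langle A\Gamma W,A\Gamma W'\rangle$ has matrix $k^{-1}WW'^T\otimes A^TA$ in the entries of $\sqrt k\,\Gamma$. Lemma~\ref{lem:chaos} with $\alpha=\sqrt\eta$, $\alpha'=1/k$ and $p=l^2$ bounds its deviation by $\delta l/8$. If $W=W'$ is an isometry, the mean is $\frac l4\|A\|^2/k\ge\delta l/4$. So the $l/4$ smallest eigenvalues of $(A\Gamma)^TA\Gamma$ have average at least $\delta/2$. This proves the claim.

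Now fix a triple $(U,V,b)$ satisfying the hypotheses of (iii). Then $T(b)=G^TBG$, where $B$ is a symmetric operator on $\Md$ with eigenvalues $\pm b_{ij}$ and $0$. Thus $B$ is a contraction with $2\delta k\le\|B\|^2\le2k$. Let $G_1$ consist of the first $l$ columns of $G$, and $G_2$ of the last $k/2$. Write $BG_1=OP$, where $O:\R^l\to\Md$ is an isometry determined by $G_1$ and $P$ is $l\times l$.

Given $G_1$, the matrix $G_2^TO$ has independent $\mathcal N(0,1/k)$ entries. Apply the claim to $(A,\Gamma)=(B,G_1)$ and to $(A,\Gamma)=(I_{k/2},G_2^TO)$. With probability at least $1-2e^{-2l^2}$, the block $G_2^TBG_1=(G_2^TO)P$ of $T(b)$ then has at least $l/2$ singular values that are at least $\delta/2$. Consequently
\begin{equation}\label{eq:pointwise}
\|T(b)\|_*\ge\delta l/4\ge2c_2k,\qquad c_2=\delta\eta/16.
\end{equation}

Put $\varepsilon=c_2/(5C_1)$. The set of such triples contains an $\varepsilon$-net of at most $(3/\varepsilon)^{3d^2}$ points. Since $l\ge\eta C_0d/2$, for large $C_0$ the bound \eqref{eq:pointwise} holds on the whole net outside an event of probability at most $e^{-2d^2}$. Then \eqref{eq:lip} gives (iii). The probabilities of failure in the three parts add up to less than $e^{-d^2}$.
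\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Overview}
For $N\ge3$, the selection principle of \cite{CKM} extends to linear regression whenever the inputs span $\R^d$. It does not extend to matrix sensing with few measurements, where almost every solution diverges. Nor does it produce rank-deficient limits at any fixed $\beta$, for any real-analytic energy. These conclusions concern the entropy of balanced factorizations. Portilheiro, Liebana, Saxe and Orbanz \cite{PLSO} obtain a different entropy by renormalizing the volume of the whole noncompact fiber, and that entropy favors low rank.

\subsection{Open questions}
Theorem~\ref{thm:gauss} shows that the critical value of $d^2-m$ has order $d$, but we have not determined the constant. The maps that show Theorem~\ref{thm:sensing} to be sharp are not coordinate projections, so the exact threshold for matrix completion may be larger than $\binom d2$. Finally, our results on the flow assume $N\ge3$. At depth two, $r_d$ stays bounded as $\sigma_d\to0$, and a description of the limits would have to include matrices of corank one.

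\end{document}
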